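# Tight Bounds on the Impact of Dependent Sampling and Sequential Selection in Isotropic Elitist Evolution Strategies on the Discus Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On spherical functions, mirrored sampling with sequential selection accelerates the (1+1)-ES by a factor below 4/3, for any number λ of offspring. This paper asks what is gained when the mirrored pair is replaced by an arbitrary list of at most λ dependent offspring. The list must be rotation invariant given the past, and its first successful member is accepted and ends the iteration. We answer the question, up to absolute constants, on the discus function with dimension $d\ge3$ and condition number $\kappa\ge d$. The best possible decrease of the log-distance to the optimum per function evaluation is of order
$$\frac{\min\{\lambda,(\kappa/d)^{1/4}\}}{\sqrt{\kappa d}} .$$
The lower bound holds for all joint distributions, all step-size rules and all initial points off the stiff axis. It is attained by a strategy with Gaussian offspring that keeps only its parent between iterations, is tuned to κ, and uses step-sizes proportional to the square root of the function value. The speed-up over the best step-size rule for the (1+1)-ES is therefore unbounded: it grows linearly in λ and saturates at order $(\kappa/d)^{1/4}$.

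**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Derandomization, Sequential Selection, Ill-Conditioning, Lower Bounds

## 1. INTRODUCTION

An elitist single-parent Evolution Strategy (ES) minimizes a function $f:\mathbb R^d\to\mathbb R$ by adding random vectors to a parent $X_k$ and moving only to offspring that are not worse. Usually these vectors are independent. Derandomization makes them dependent [13, 14], and its simplest form, *mirrored sampling*, uses a vector together with its negative. With *sequential selection*, an iteration stops at the first successful offspring [4]. Opposite random directions and the same stopping rule, called opportunistic polling, also appear in direct search [7].

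Auger, Brockhoff and Hansen [3] analyzed both concepts for plus selection on spherical functions. They found that neither a mirrored pair nor sequential selection changes the convergence rate of the (1+1)-ES by itself. The combination multiplies the rate by $2/(2-p_s)<4/3$, where $p_s$ is the success probability, and this factor does not depend on λ. One may therefore suspect that dependent offspring are worth only a small constant, and that long lists of offspring are pointless under sequential selection.

We show that both suspicions are false on the discus function
$$f_\kappa(z)=\kappa z_1^2+z_2^2+\dots+z_d^2,\qquad d\ge3,\quad \kappa\ge d,$$
and we determine by how much. Let $\varepsilon=\sqrt{d/\kappa}$. Among strategies that sequentially evaluate a rotation invariant list of at most λ offspring, started off the $z_1$-axis, the optimal convergence rate per evaluation is of order
$$-\frac1d\min\{\lambda\varepsilon,\sqrt\varepsilon\}. \tag{1}$$
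For the (1+1)-ES and for mirrored pairs, this is $-\varepsilon/d$. Long lists replace ε by its square root, and no list does better. The matching construction needs κ and the current value of $f_\kappa$, but no information on the orientation of the function.

Earlier analyses of isotropic ESs on convex quadratic functions concern independent offspring. Jägersküpper [9] showed that the (1+1)-ES with the 1/5-rule needs $\Theta(\kappa d)$ evaluations to halve the error when half of the eigenvalues equal κ. Morinaga et al. [12] proved, under a condition on the spectrum of the Hessian $H$, progress of order at least $\lambda_{\min}(H)/\operatorname{Tr}H$ per evaluation. This expression, of order $1/\kappa$ on the discus, also governs the worst-case quality gain of weighted recombination [2]. The general lower bounds for isotropic sampling [10, 11] are of order $-1/d$ and do not depend on κ. To our knowledge, the proven gains from derandomizing isotropic elitist ESs have so far been constant factors.

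Section 2 defines the strategies and gives two general properties. Section 3 defines convergence rates and outlines the proofs. The lower bound is proved in Section 4 and the matching construction is analyzed in Section 5. Section 6 discusses the scope of the results.

**Notations:** We write $z=(z_1,z_\perp)$ with $z_\perp\in\mathbb R^{d-1}$, and call $z_1$ the *stiff* and $z_\perp$ the *flat* part of $z$. The canonical basis is $e_1,\dots,e_d$, and φ is the standard normal density. The letters $c,c_0,c_1,C$ denote positive constants that do not depend on $d$, κ, λ or the strategy. The values of $c$ and $C$ may change from line to line.

## 2. (1+λ)-ES WITH DEPENDENT SAMPLING AND SEQUENTIAL SELECTION

### 2.1 Algorithm Description

Algorithm 1 shows the strategies considered, which we call $(1+\lambda^{\rm s}_{\rm dep})$-ESs. An offspring, or the step leading to it, is *successful* if the offspring is not worse than the parent.

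**Algorithm 1** The $(1+\lambda^{\rm s}_{\rm dep})$-ES with a list of fixed length $\ell\le\lambda$.

```
given: f, X_0
for k = 0, 1, 2, ... do
    draw a list of steps (V^1, ..., V^ℓ) satisfying (I)
    X_{k+1} ← X_k
    for i = 1, ..., ℓ do
        Λ_k ← i                      number of evaluations
        if f(X_k + V^i) ≤ f(X_k) then
            X_{k+1} ← X_k + V^i
            break
```

Let $\mathcal F_k$ be the σ-algebra of everything that happened before the list of iteration $k$ is drawn. The only requirement on the list is isotropy:

> **(I)** Given $\mathcal F_k$, the lists $(V^1,\dots,V^\ell)$ and $(OV^1,\dots,OV^\ell)$ have the same distribution for every orthogonal matrix $O$.

The steps may have any lengths and any dependence. Their joint distribution may depend on the past, on $f$ and on the position of the optimum. In particular, every step-size rule is allowed.

**Probe-and-scan sampling:** We now describe the list that will attain (1). Set
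$$\sigma=\frac1{100d},\qquad \theta=10\varepsilon=\frac1{\sqrt{\sigma\kappa}},\qquad m=\min\Big\{\lambda-3,\ \big\lfloor(12\theta)^{-1/2}\big\rfloor\Big\}.$$
The step-size is $\sigma_k=\sigma\sqrt{f_\kappa(X_k)}$. This is the scale-invariant step-size of [3], measured in the norm of the function. In each iteration we draw fresh independent standard normal vectors $\mathcal M,\mathcal N,\mathcal N'$ and put $\mathcal N(t)=\mathcal N+t\mathcal N'$.

If $m<12$, the list consists of $\sigma_k\mathcal M$ alone. If $m\ge12$, let $h=4\theta$, $\delta=3mh$ and $t_j=(m+j)h$. The list is then
$$\underbrace{\sigma_k\mathcal M}_{\text{ordinary step}},\quad \underbrace{\theta^4\sigma_k\mathcal N(0),\ \ -\theta^4\sigma_k\mathcal N(\delta)}_{\text{probes}},\quad \underbrace{\sigma_k\mathcal N(t_1),\ \dots,\ \sigma_k\mathcal N(t_m)}_{\text{scan}} . \tag{2}$$
It has $m+3\le\lambda$ members and satisfies (I). Each member is a centered Gaussian vector whose covariance is a multiple of the identity. The two probes form a very short and slightly imperfect mirrored pair. For $m\ge12$, the definitions give
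$$m\delta=12m^2\theta\le1,\qquad 144\,\theta\le\delta\le\tfrac1{12}. \tag{3}$$

### 2.2 General Properties of Sequential Selection

We first place the strategies of [3] in this framework. There, $(1+\lambda^{\rm s})$-ES denotes sequential selection with independent offspring. The $(1+\lambda^{\rm s}_{\rm ms})$-ES adds mirrored sampling and skips the mirror after a success.

**PROPOSITION 1.** *Up to the iteration counter, the $(1+\lambda^{\rm s})$-ES with any step-size rule is an instance of Algorithm 1 with $\ell=1$. The $(1+\lambda^{\rm s}_{\rm ms})$-ES is an instance with $\ell=2$, provided that each mirrored pair uses one step-size, chosen before the pair is drawn. This holds for every step-size rule if λ is even, and for constant or scale-invariant step-sizes for all λ.*

PROOF. In the first case, count each evaluation as an iteration. In the second case, start a new iteration with each fresh vector $\mathcal N$. Its mirror is evaluated exactly when $\mathcal N$ fails, so the list is $(\sigma_k\mathcal N,-\sigma_k\mathcal N)$. For even λ, no step-size update falls inside a pair. A constant or scale-invariant step-size is the same for both members because the parent is the same. □

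The next lemma holds on any objective function and is the source of the square root in (1).

**LEMMA 2 (SQUARE-ROOT LAW).** *Let $A_1,\dots,A_\lambda$ be events of probability at most $q>0$, and let Λ be a random variable in $\{1,\dots,\lambda\}$. Whatever their dependence,*
$$\Pr(A_i\text{ occurs for some }i\le\Lambda)\le\min\big\{\lambda q,\ 2\sqrt{q\,E[\Lambda]}\big\}.$$

PROOF. The first bound is the union bound. For every integer $n\ge0$, the probability is also at most $nq+\Pr(\Lambda>n)\le nq+E[\Lambda]/(n+1)$. Take $n=\lfloor\sqrt{E[\Lambda]/q}\rfloor$. □

## 3. LINEAR CONVERGENCE AND LOWER BOUNDS

Let $T_k=\Lambda_0+\dots+\Lambda_{k-1}$ be the number of evaluations in the first $k$ iterations. As in [3], we measure progress per evaluation, and negative rates mean convergence. A limit need not exist under an arbitrary step-size rule, so we use
$$\underline{\rm CR}=\liminf_{k\to\infty}\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|},\qquad \overline{\rm CR}=\limsup_{k\to\infty}\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}.$$
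From now on $f=f_\kappa$, with $d\ge3$ and $\kappa\ge d$. Rotating or translating the function does not affect the results. Neither does composing it with a strictly increasing map, as long as $\sigma_k$ is still computed from $f_\kappa$.

We use the following form of the law of large numbers (LLN) for martingales [8, Theorem 2.18]. *If $D_k$ is $\mathcal F_{k+1}$-measurable, $E[D_k\mid\mathcal F_k]\le\mu$, and $E[D_k^2\mid\mathcal F_k]$ is bounded by a constant, then $\limsup_k\frac1k\sum_{i<k}D_i\le\mu$ almost surely (a.s.).*

**Where does the speed-up come from?** Informally, a long step makes progress $1/d$ when its stiff part happens to be small, which has probability about ε. The two probes both fail only if the line $t\mapsto\mathcal N(t)$ crosses the tangent hyperplane of the level set near $[0,\delta]$. This has probability about δ. In all other cases a probe succeeds and ends the iteration cheaply. When both fail, the scan has a constant chance to contain a good long step, provided the parent is not too close to the ridge $z_1=0$.

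An iteration thus costs about $1+\delta\cdot\delta/\varepsilon$ evaluations and gains about $\delta/d$. The best choice is $\delta\approx\sqrt\varepsilon$. The same balance between a cheap screening test and an expensive search underlies Dorfman's group testing [5].

**How to prove the lower bound?** We follow the norm of the flat part of the parent. A step whose success does not depend on its orientation in a suitable flat plane brings no expected progress in the logarithm of this norm. Progress therefore requires an offspring that is sensitive to this orientation, and also a successful offspring with a gain. At every parent, one of these two events is rare, and Lemma 2 applies.

## 4. LOWER BOUND ON THE DISCUS FUNCTION

### 4.1 Preliminary Results and Definitions

We fix an iteration with $(X_k)_\perp\ne0$ and condition on $\mathcal F_k$. Rescaling and rotating the flat coordinates affects neither the comparisons nor (I). We may therefore assume $X_k=ye_1+e_2$. We put $b=\sqrt{\kappa d}\,|y|$. For a step $v$, let
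$$p(v)=(v_2,v_3),\qquad Q(v)=(\kappa-1)v_1^2+2\kappa yv_1+\|v\|^2,\qquad G(v)=-\ln\|(X_k+v)_\perp\| .$$
We call $G(v)$ the *gain* of $v$. Expanding $f$ gives $f(X_k+v)-f(X_k)=Q(v)+2v_2$.

**DEFINITION 1.** *A step $v$ is* surely accepted *if $Q(v)\le-2\|p(v)\|$,* surely rejected *if $Q(v)>2\|p(v)\|$, and* undecided *otherwise.*

Since $|v_2|\le\|p(v)\|$, surely accepted steps are successful and surely rejected steps are not. All three properties are invariant under rotations of the $(e_2,e_3)$-plane.

In the next two lemmas, $V$ is a random vector with a rotation invariant distribution. We condition on $\rho=\|V\|$, and may assume $\rho>0$ because the zero step is surely accepted and has no gain.

A coordinate of a uniform point on the unit sphere of $\mathbb R^n$, $n\ge2$, has density $\gamma_n(1-u^2)^{(n-3)/2}$ with $\gamma_n\le\sqrt n$. Hence $V_1$ has density at most $\sqrt d/\rho$. Moreover, $V_\perp=\|V_\perp\|\,\omega$, where $\omega=(\omega_2,\dots,\omega_d)$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $V_1$.

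**LEMMA 3.** *If $b>0$, then $\Pr(V\text{ is undecided})\le32\,\varepsilon\,(b^{-1}+b^{-1/2})$.*

PROOF. An undecided step satisfies $|Q(V)|\le W$, where $W=2\rho\sqrt{\omega_2^2+\omega_3^2}$. The variable $W$ is independent of $V_1$, and $E[W]\le2\rho\sqrt{2/(d-1)}\le4\rho/\sqrt d$. Completing the square gives
$$Q(V)=(\kappa-1)\Big(V_1+\frac{\kappa y}{\kappa-1}\Big)^2-D,\qquad D=\frac{\kappa^2y^2}{\kappa-1}-\rho^2\ge\kappa y^2-\rho^2 .$$
Given $W$, the values of $V_1$ with $|Q(V)|\le W$ form a set of length
$$L=\frac{2\big(\sqrt{(D+W)^+}-\sqrt{(D-W)^+}\big)}{\sqrt{\kappa-1}} .$$
The probability in question is at most $(\sqrt d/\rho)\,E[L]$. We use $\kappa-1\ge\kappa/2$ in both of the following cases.

If $\rho^2\le\kappa y^2/2$, then $D\ge\kappa y^2/2$ and $L\le4W/\sqrt{(\kappa-1)D}\le8W/(\kappa|y|)$. The probability is at most $32/(\kappa|y|)=32\varepsilon/b$.

Otherwise $\rho>b/\sqrt{2d}$, and we use $L\le2\sqrt{2W/(\kappa-1)}\le4\sqrt{W/\kappa}$. By Jensen's inequality, the probability is at most $8d^{1/4}/\sqrt{\kappa\rho}\le10\varepsilon/\sqrt b$. □

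**LEMMA 4.** *For $s>0$ and $\bar s=\min\{s,1\}$,*
$$\Pr\big(V\text{ is successful and }G(V)>s/d\big)\le24\,\varepsilon\Big(\frac b{\bar s}+\frac1{\sqrt{\bar s}}\Big)e^{-s/3}.$$

PROOF. Let $\zeta=-\omega_2$ and $\Delta_0=1-e^{-2s/d}$, and put
$$\Delta=1-\|(X_k+V)_\perp\|^2=2\zeta\|V_\perp\|-\|V_\perp\|^2 .$$
The inequality $G(V)>s/d$ means $\Delta>\Delta_0$. It forces $\zeta>0$, and then $\Delta\le\min\{\zeta^2,2\rho\zeta\}$. So the event requires $\zeta>\sqrt{\Delta_0}$ and $\rho>\Delta_0/(2\zeta)$.

Success means $\kappa(y+V_1)^2\le\kappa y^2+\Delta$, which gives $|y+V_1|\le|y|+\sqrt{2\rho\zeta/\kappa}$. Given an ω that meets the two requirements, the event thus has probability at most
$$\frac{2\sqrt d}{\rho}\Big(|y|+\sqrt{\frac{2\rho\zeta}\kappa}\Big)\le4\sqrt d\,\zeta\Big(\frac{|y|}{\Delta_0}+\frac1{\sqrt{\kappa\Delta_0}}\Big)=4\sqrt d\,\zeta\,\varepsilon\Big(\frac b{d\Delta_0}+\frac1{\sqrt{d\Delta_0}}\Big).$$
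By concavity of $1-e^{-2x}$, we have $d\Delta_0\ge\bar s/2$. Integrating against the density of ζ yields
$$\sqrt d\,E\big[\zeta\,1_{\{\zeta>\sqrt{\Delta_0}\}}\big]=\frac{\sqrt d\,\gamma_{d-1}}{d-2}\,e^{-(d-2)s/d}\le3e^{-s/3}.$$
These three estimates give the claim. □

### 4.2 Lower Bound for the $(1+\lambda^{\rm s}_{\rm dep})$-ES

We can now bound the progress of a whole iteration. Our bounds increase with λ, so we may assume that the list has length λ.

**PROPOSITION 5.** *If $(X_k)_\perp\neq0$, there is an $\mathcal F_{k+1}$-measurable random variable $Z_k$ such that*
$$\ln\frac{\|(X_k)_\perp\|}{\|(X_{k+1})_\perp\|}\le Z_k,\qquad E[Z_k^2\mid\mathcal F_k]\le\lambda,$$
$$E[Z_k\mid\mathcal F_k]\le\frac Cd\min\Big\{\lambda\varepsilon,\sqrt{\varepsilon\,E[\Lambda_k\mid\mathcal F_k]}\Big\}.$$

PROOF. We keep the normalization of Section 4.1 and omit the conditioning. Identify $p(v)$ with a complex number and define
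$$\tilde G(v)=-\ln|1+p(v)|+\ln\max\{1,|p(v)|\}.$$
Then $G\le\tilde G$. Let $r=\min\{|p(v)|,1/|p(v)|\}$, with $r=0$ if $p(v)=0$. As $p(v)$ is rotated uniformly, $\tilde G(v)$ is distributed as
$$-\ln|1+re^{i\alpha}|=\sum_{n\ge1}\frac{(-r)^n\cos n\alpha}{n},$$
with α uniform on $[0,2\pi]$. This variable has mean zero and second moment at most $\pi^2/12<1$.

Let ι be the first index such that $V^\iota$ is not surely rejected. We define $Z_k$ in three cases.

1. If ι does not exist, the parent stays, and we set $Z_k=0$.
2. If $V^\iota$ is surely accepted, it is the selected step, and we set $Z_k=\tilde G(V^\iota)$.
3. Let $A$ be the event that $V^\iota$ is undecided. On $A$, let $Z_k$ be the positive part of the gain of the selected step, or zero if no step is selected.

The first inequality holds by construction. The second follows from $Z_k^2\le\sum_i\tilde G(V^i)^2$ and (I).

For each $i$, the event that $\iota=i$ and $V^i$ is surely accepted is invariant when the whole list is rotated in the $(e_2,e_3)$-plane. By (I), we may average $\tilde G(V^i)$ over these rotations, and the average is zero. Hence $E[Z_k]=E[Z_k1_A]$.

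Fix $s>0$. On $A\cap\{Z_k>s/d\}$, both of the following occur:

- some step with index at most $\Lambda_k$ is undecided;
- some step with index at most $\Lambda_k$ is successful and has gain above $s/d$.

Put $q(s)=64\,\varepsilon\,\bar s^{-1/2}e^{-s/9}$. If $b>\sqrt{\bar s}\,e^{2s/9}$, Lemma 3 shows that each step has the first property with probability at most $q(s)$. Otherwise, Lemma 4 shows that each step has the second property with probability at most $q(s)$. In either case, Lemma 2 gives
$$\Pr(A\cap\{Z_k>s/d\})\le\min\big\{\lambda q(s),\,2\sqrt{q(s)E[\Lambda_k]}\big\}.$$
Finally, $E[Z_k1_A]=\frac1d\int_0^\infty\Pr(A\cap\{Z_k>s/d\})\,ds$, while $\int_0^\infty q\le C\varepsilon$ and $\int_0^\infty\sqrt q\le C\sqrt\varepsilon$. □

**THEOREM 1 (LOWER BOUND).** *Let $d\ge3$, $\kappa\ge d$ and $\lambda\ge1$. Every $(1+\lambda^{\rm s}_{\rm dep})$-ES on $f_\kappa$ with $(X_0)_\perp\ne0$ satisfies*
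$$\underline{\rm CR}\ge-\frac Cd\min\{\lambda\varepsilon,\sqrt\varepsilon\}\quad a.s.$$

PROOF. Since $Z_k$ is a.s. finite, $(X_k)_\perp\ne0$ for all $k$ by induction. Let $R=\frac Cd\min\{\lambda\varepsilon,\sqrt\varepsilon\}$, with the constant of Proposition 5. As $\Lambda_k\ge1$, the variable $Z_k-R\Lambda_k$ has nonpositive conditional mean. Its conditional second moment is bounded.

The LLN and $T_k\ge k$ give $\limsup_k\frac1{T_k}\sum_{i<k}Z_i\le R$ a.s. The claim follows from
$$\ln\|X_k\|\ge\ln\|(X_k)_\perp\|\ge\ln\|(X_0)_\perp\|-\sum_{i<k}Z_i .\qquad\square$$

## 5. CONVERGENCE RATE WITH PROBE-AND-SCAN SAMPLING

### 5.1 Preliminary Results and Definitions

Again we fix an iteration and condition on $\mathcal F_k$. By scaling and reflection, we may assume $f(X_k)=1$ and $a:=\sqrt\kappa\,(X_k)_1\ge0$. Then $\sigma_k=\sigma$. With $x=(X_k)_\perp$, we have $a^2+\|x\|^2=1$. Choose a unit vector $u\in\mathbb R^{d-1}$ with $x=-\|x\|u$.

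We use two expansions of $f$. With $w(v)=\sqrt\sigma\,v_1/\theta$,
$$f(X_k+\sigma v)-1=2a\,w(v)+w(v)^2-2\sigma\|x\|\langle u,v_\perp\rangle+\sigma^2\|v_\perp\|^2. \tag{4}$$
With $g=(\sqrt\kappa\,a,x)$, which satisfies $\|g\|\ge1$, and any $\eta>0$,
$$f(X_k+\eta v)-1=2\eta\langle g,v\rangle+\eta^2f(v). \tag{5}$$

**DEFINITION 2.** *A vector $v$ is* aligned *if $1\le\langle u,v_\perp\rangle\le3$ and $\|v_\perp\|^2\le9d$. We put $J=[-\theta/2,-\theta/4]$, and let $S_k$ be the indicator of the event $f(X_{k+1})\le(1-\sigma)f(X_k)$.*

**LEMMA 6.** *Let $v$ be aligned. If $v_1\ge3\theta$, then $\sigma v$ is unsuccessful. If $v_1\in J$, then $f(X_k+\sigma v)\le1-\sigma$. Moreover, $\Pr(\mathcal M\text{ is aligned and }\mathcal M_1\in J)\ge c_0\theta$.*

PROOF. The sum of the last two terms in (4) lies between $-6\sigma$ and $-2\sigma\|x\|+0.09\sigma$. If $v_1\ge3\theta$, the first two terms add up to at least $9\sigma$, so the step fails.

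If $v_1\in J$, then $w(v)^2\le\sigma/4$ and $2a\,w(v)\le-a\sqrt\sigma/2\le-2a\sigma$. So (4) is at most $-2\sigma(a+\|x\|)+0.34\sigma\le-\sigma$.

The variable $\langle u,\mathcal M_\perp\rangle$ lies in $[1,3]$ with constant probability. Independently, the component of $\mathcal M_\perp$ orthogonal to $u$ has squared norm at most $9d-9$ with probability at least $8/9$, by Markov's inequality. Independently again, $\Pr(\mathcal M_1\in J)\ge\varphi(5)\theta/4$, because $\theta\le10$. □

In the remaining lemmas we assume $m\ge12$. We first show that an iteration is cheap on average, although the list is long.

**LEMMA 7.** *At every parent, $E[\Lambda_k]\le4$.*

PROOF. Let $\eta=\theta^4\sigma$. For $t\in\{0,\delta\}$,
$$E[\eta f(\mathcal N(t))]=\eta(1+t^2)(\kappa+d-1)\le4\eta\kappa=4\theta^2 .$$
By Markov's inequality, both values $\eta f(\mathcal N(t))$ are at most $2\theta$, except with probability at most $4\theta$.

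Suppose that this holds and that both probes fail. By (5), $\langle g,\mathcal N(0)\rangle>-\theta$ and $\langle g,\mathcal N(\delta)\rangle<\theta$. The independent standard normal variables $\xi=\langle g,\mathcal N\rangle/\|g\|$ and $\xi'=\langle g,\mathcal N'\rangle/\|g\|$ then satisfy $-\theta<\xi<\theta+\delta|\xi'|$. This has probability at most $(2\theta+\delta)/\sqrt{2\pi}$.

By (3), both probes therefore fail with probability at most $5\theta+\delta/2\le\delta$. Hence $E[\Lambda_k]\le3+m\delta\le4$. □

The scan is effective when the parent is not too close to the ridge. Put $a_0=\sqrt\sigma/m$.

**LEMMA 8.** *If $a\ge a_0$, then $E[S_k]\ge c_1m\theta$.*

PROOF. Let $B$ be the event
$$\tfrac32\le\langle u,\mathcal N_\perp\rangle\le\tfrac52,\quad \|\mathcal N_\perp\|^2\le4d,\quad |\langle u,\mathcal N'_\perp\rangle|\le2,\quad \|\mathcal N'_\perp\|^2\le4d,\quad -2\le\mathcal N'_1\le-1 .$$
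Given the first condition, the second fails with probability at most $(d-2)/(4d-25/4)\le1/4$. The third and fourth each fail with probability at most $1/4$. By independence of $\mathcal N_\perp$, $\mathcal N'_\perp$ and $\mathcal N'_1$, we obtain $\Pr(B)\ge c$. On $B$, the vector $\mathcal N(t)$ is aligned for all $t\in[0,\delta]$, since $\delta\le1/12$.

Let $B_j=B\cap\{\mathcal N(t_j)_1\in J\}$. On $B$, the condition on $\mathcal N(t_j)_1$ asks $\mathcal N_1$ to lie in $J+t_j|\mathcal N_1'|$. These $m$ intervals have length $\theta/4$, are disjoint, and lie in $[-1,1]$. As $\mathcal N_1$ is independent of all variables that define $B$,
$$\Pr(B_1\cup\dots\cup B_m)\ge\Pr(B)\,m\,\varphi(1)\,\theta/4 .$$

Suppose $B_j$ occurs. Then $\mathcal N(t)_1$ decreases in $t$ with slope of absolute value at least one. Since $t_j\ge(m+1)h$ and $\delta-t_j\ge mh$, we get
$$\mathcal N(0)_1\ge mh,\qquad \mathcal N(\delta)_1\le-mh .$$
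Now $\sqrt\kappa\,a\,mh\ge4\theta\sqrt{\kappa\sigma}=4$, whereas $|\langle x,\mathcal N(t)_\perp\rangle|\le3$. Thus $\langle g,\mathcal N(0)\rangle>0$ and $\langle g,-\mathcal N(\delta)\rangle>0$, and both probes fail by (5).

For $i<j$, we have $\mathcal N(t_i)_1\ge h-\theta/2\ge3\theta$. By Lemma 6, the scan steps before the $j$-th fail, and the $j$-th reaches a value of at most $1-\sigma$.

It remains to require that the ordinary step fails. By (5), this has probability at least $1/2$, and it is independent of $\mathcal N$ and $\mathcal N'$. □

Near the ridge, the probes no longer locate the stiff direction. We account for this with a penalty term, a device familiar from drift analyses of step-size adaptation [1]. Define
$$\Psi(r)=\min\{1,(2-r/a_0)^+\},\qquad \psi_k=\Psi\Big(\frac{\sqrt\kappa\,|(X_k)_1|}{\sqrt{f(X_k)}}\Big).$$

**LEMMA 9.** *At every parent, $E[\psi_{k+1}-\psi_k]\le3\theta$. If $a<a_0$, then $E[\psi_{k+1}-\psi_k]\le-c_0\theta$.*

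PROOF. The function Ψ is nonincreasing and $1/a_0$-Lipschitz, and it vanishes on $[2a_0,\infty)$. If the step $\sigma v$ is selected, then $f(X_{k+1})\le1$, and hence
$$\psi_{k+1}\le\Psi(|a+w(v)|). \tag{6}$$

For the ordinary step and each scan step, $v_1$ is normal with variance at least one. Therefore
$$\Pr(|a+w(v)|<2a_0)\le\frac{4a_0\theta}{\sqrt{2\pi\sigma}}\le\frac{1.6\,\theta}m .$$
Together, these $m+1$ steps contribute at most $2\theta$ to $E[(\psi_{k+1}-\psi_k)^+]$. Each probe has $E|w(v)|\le\theta^3\sqrt\sigma$. By the Lipschitz bound, the two probes contribute at most $2m\theta^3\le\theta$. This proves the first claim.

If $a<a_0$, then $\psi_k=1$, so the penalty cannot increase. With probability at least $c_0\theta$, the vector $\mathcal M$ is aligned and $\mathcal M_1\in J$. The ordinary step is then selected, and
$$|a+w(\mathcal M)|\ge\sqrt\sigma/4-a_0=(m/4-1)a_0\ge2a_0 .$$
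By (6), $\psi_{k+1}=0$ on this event. □

### 5.2 Convergence Rate of the Probe-and-Scan Strategy

**THEOREM 2 (ATTAINING THE BOUND).** *Let $d\ge3$, $\kappa\ge d$, $\lambda\ge1$ and $X_0\ne0$. On $f_\kappa$, Algorithm 1 with probe-and-scan sampling, with the parameters and step-size of Section 2.1, converges linearly with*
$$\overline{\rm CR}\le-\frac cd\min\{\lambda\varepsilon,\sqrt\varepsilon\}\quad a.s.$$

PROOF. All offspring have densities, so $X_k\ne0$ a.s. Because $f(X_k)$ never increases and $\|z\|^2\le f(z)$,
$$2\ln\|X_k\|\le\ln f(X_0)-\sigma\sum_{i<k}S_i . \tag{7}$$

Suppose first that $m<12$. Then $T_k=k$, and Lemma 6 gives $E[S_k\mid\mathcal F_k]\ge c_0\theta$. By the LLN and (7), $\overline{\rm CR}\le-c_0\sigma\theta/2=-c_0\varepsilon/(20d)$. This suffices, because $m<12$ implies $\min\{\lambda,\varepsilon^{-1/2}\}\le132$.

Now let $m\ge12$, and consider the bounded variables
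$$Y_k=S_k+\frac{c_1m}6\,(\psi_k-\psi_{k+1}).$$
If $a\ge a_0$, Lemmas 8 and 9 give $E[Y_k\mid\mathcal F_k]\ge c_1m\theta/2$. If $a<a_0$, Lemma 9 gives $E[Y_k\mid\mathcal F_k]\ge c_0c_1m\theta/6$. The penalty terms telescope, so the LLN yields
$$\liminf_{k\to\infty}\frac1k\sum_{i<k}S_i\ge c\,m\theta\quad a.s.$$
By Lemma 7 and the LLN, $\limsup_kT_k/k\le4$ a.s. With (7), we obtain $\overline{\rm CR}\le-c\,\sigma m\theta/8$. Finally, $\sigma\theta=\varepsilon/(10d)$, and $m\ge12$ implies $m\ge\min\{\lambda,\varepsilon^{-1/2}\}/22$. □

Together, the two theorems determine the speed-up.

**COROLLARY 10 (OPTIMAL SPEED-UP).** *Let $d\ge3$, $\kappa\ge d$ and $(X_0)_\perp\ne0$. On $f_\kappa$, the (1+1)-ES with any step-size rule, and all strategies covered by Proposition 1, satisfy $\underline{\rm CR}\ge-C/\sqrt{\kappa d}$ a.s. The (1+1)-ES attains this order. The best $(1+\lambda^{\rm s}_{\rm dep})$-ES is faster than the best of these strategies by a factor of order*
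$$\min\{\lambda,(\kappa/d)^{1/4}\}.$$

PROOF. We have $\varepsilon/d=1/\sqrt{\kappa d}$. The first claim is Theorem 1 for lists of length at most two, combined with Proposition 1. The second is Theorem 2 for $\lambda=1$. The third follows from both theorems for general λ. □

## 6. DISCUSSION

We have determined, up to absolute constants, how much dependent sampling and sequential selection can accelerate an isotropic elitist ES on the discus function with $d\ge3$ and $\kappa\ge d$. The optimal rate improves from order $-\kappa^{-1/2}d^{-1/2}$ for single offspring and mirrored pairs to order $-\kappa^{-1/4}d^{-3/4}$ for lists of about $(\kappa/d)^{1/4}$ offspring. Longer lists give at most a further constant factor.

As on the sphere [3], the gain comes from combining the two concepts. Independent offspring remain at order $-\varepsilon/d$ by Proposition 1. Dependent offspring also remain there if all λ members of the list are charged in every iteration, because Proposition 5 bounds the expected progress per iteration by $C\lambda\varepsilon/d$. The mechanism, however, differs from that of mirroring. A mirrored offspring shortens the wait for a success. The probes produce successes that are nearly worthless, and their purpose is to end iterations in which the scan would be wasted.

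The construction is an idealized algorithm. It uses κ and the value of $f_\kappa$ at the parent, much as the scale-invariant strategies of [3] use the distance to the optimum. We have not analyzed a rank-based step-size rule for it and report no simulations. The constants are far from optimized: with our parameters, the scan is used only when $\kappa/d$ exceeds about $3\cdot10^8$. We make no claim of a practical gain at moderate condition numbers.

The lower bound relies on (I) and on selecting the first success. It does not cover comma selection, selection of the best member of a long list, or strategies that learn a covariance matrix, such as the one analyzed in [6]. Its proof also needs two flat directions, which excludes $d=2$. Two questions remain open here: whether an unbounded speed-up is possible when all offspring share one Gaussian step-size, and what replaces the exponent $1/4$ when there are several stiff directions.

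## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In *GECCO*, 2018. arXiv:1802.03209.

[2] Y. Akimoto, A. Auger, and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832:42–67, 2020.

[3] A. Auger, D. Brockhoff, and N. Hansen. Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies. In *Foundations of Genetic Algorithms (FOGA XI)*. ACM, 2011.

[4] D. Brockhoff, A. Auger, N. Hansen, D. V. Arnold, and T. Hohm. Mirrored sampling and sequential selection for evolution strategies. In *PPSN XI*, pages 11–21. Springer, 2010.

[5] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14(4):436–440, 1943.

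[6] T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM Journal on Optimization*, 25(3):1515–1541, 2015.

[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] J. Jägersküpper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*, 361(1):38–56, 2006.

[10] J. Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, University of Dortmund, 2007.

[11] M. Jebalia, A. Auger, and P. Liardet. Log-linear convergence and optimal bounds for the (1+1)-ES. In *Evolution Artificielle (EA'07)*, volume 4926 of *LNCS*, pages 207–218. Springer, 2008.

[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. In *GECCO*, 2021. arXiv:2103.01578.

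[13] O. Teytaud, S. Gelly, and J. Mary. On the ultimate convergence rates for isotropic algorithms and the best choices among various forms of isotropy. In *PPSN IX*, volume 4193 of *LNCS*, pages 32–41. Springer, 2006.

[14] H. Wang, M. Emmerich, and T. Bäck. Mirrored orthogonal sampling for covariance matrix adaptation evolution strategies. *Evolutionary Computation*, 27(4):699–725, 2019.
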